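# A Short Proof of FDR Control for Two-Dimensional Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial signals are easier to detect when each test can draw on the observations around it. The two-dimensional spatial multiple testing (2d-SMT) procedure of Deng, He and Zhang does so through an auxiliary statistic, and their main theorem states that it controls the false discovery rate (FDR) asymptotically under near epoch dependence. In this paper, we give a short, self-contained proof. It rests on a law of large numbers at a fixed cutoff and on the first-order condition for the nonparametric maximum likelihood estimator. No convergence rate, entropy bound or large deviation inequality is used, and several of the original assumptions become unnecessary. We also make explicit a condition on negative null means that is implicit in the original proof. It holds automatically when the null means are zero, and two examples show that the theorem is false without it.

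*Keywords:* Empirical Bayes; False discovery rate; Near epoch dependence; Nonparametric maximum likelihood.

## 1. Introduction

When many hypotheses are tested over a spatial domain, the data near a location often help to decide whether it carries a signal. Deng, He and Zhang (2026), henceforth DHZ, use this information in their 2d-SMT procedure, which rejects a hypothesis when both its own statistic and a neighborhood average exceed data-driven cutoffs. The unknown means of the neighborhood averages are handled by the general maximum likelihood estimator (GMLE) of Kiefer and Wolfowitz (1956). Theorem 1 of DHZ states that the procedure asymptotically controls the false discovery rate (FDR, Benjamini and Hochberg, 1995).

The main difficulty is that the GMLE is computed from dependent statistics with estimated scales. DHZ construct independent Gaussian approximations to these statistics and compare the likelihoods of three GMLEs. They then show that the errors are small enough for the large deviation inequality of Zhang (2009) to apply. Their argument, which takes nine lemmas, is the only proof of the theorem known to us.

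The GMLE under dependence has also been studied in its own right. Zhong, Su and Fan (2022) derived consistency from Wasserstein convergence of empirical distributions, and Chen, Deb and Ignatiadis (2026) built on their argument to treat approximately normal, weakly dependent data. Han and Zhang (2026) obtained nearly optimal rates for correlated Gaussian data from a Brascamp–Lieb inequality and a local maximal inequality. These results concern the estimation step and not FDR control. For independent data, consistency has an older and softer proof based on convexity of the mixture model; see Jewell (1982), Pfanzagl (1988), Groeneboom and Wellner (1992), and the review by Chen (2017).

We take the older route. The first-order argument that Jewell used for exponential mixtures needs nothing from the data except weak convergence of their empirical distribution. Dependence and scale estimation can therefore be dealt with once, for averages of indicators, and never enter a likelihood calculation. The other tools are also classical: approximation by conditional expectations (e.g., Jenish and Prucha, 2012), the cone argument of Stone (1977), and Pólya's grid argument. Like DHZ, we follow the outline of Storey, Taylor and Siegmund (2004).

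Our contribution has three parts. First, we reduce the theorem to two elementary lemmas, both proved in full. Second, we remove the conditional normality assumption, the spacing of the locations used for the GMLE, the compact support of the limiting distribution, and all rate conditions. Third, we correct the statement for negative null means. As printed, it fails in two degenerate situations, which the original proof excludes implicitly. We state a condition that excludes them and show that neither of its parts can be deleted.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 discusses their scope. The proofs follow in the Supplementary Material, where Sections S.I and S.II contain the entire proof of the theorem. Numbered items of DHZ refer to the arXiv version.

## 2. Method

We observe $X(s)=\mu(s)+\epsilon(s)$ for $s\in\mathcal S_m=\{s_1,\dots,s_m\}\subset\mathbb R^d$, where $\mu$ is fixed and $\epsilon$ is a centered Gaussian process. The null hypothesis at $s$ is $\mu(s)\le0$. The sets of null and non-null locations are $\mathcal S_{0,m}$ and $\mathcal S_{1,m}$, of sizes $m_0$ and $m_1$.

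We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Inequalities between vectors are coordinatewise. "With high probability" means with probability tending to one, and $Z_m\le o_P(1)$ means that the positive part of $Z_m$ tends to zero in probability.

### 2.1 Test statistics

Each location has a neighborhood $\mathcal N(s)\subset\mathcal S_m\setminus\{s\}$. The auxiliary and primary statistics are
$$
T_1(s)=\frac1{\tau(s)}\sum_{v\in\mathcal N(s)}X(v),\qquad T_2(s)=\frac{X(s)}{\sigma(s)},
$$
where $\tau(s)$ and $\sigma(s)$ are the standard deviations of the numerators. Put $T(s)=(T_1(s),T_2(s))$, $\xi(s)=ET_1(s)$ and $\rho(s)=\operatorname{corr}\{T_1(s),T_2(s)\}$. An estimate of the covariance of $\epsilon$ gives plug-in values $\hat\tau(s),\hat\sigma(s)>0$ and $\hat\rho(s)\in[-1,1]$, and hence statistics $\hat T(s)$.

### 2.2 Nonparametric empirical Bayes

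For a finite measure $G$ on $\mathbb R$, let $f_G(z)=\int\phi(z-x)\,dG(x)$. Let $\tilde{\mathcal S}_m\subseteq\mathcal S_m$ be a subset of size $\tilde m$, either fixed or drawn independently of the random fields. The GMLE $\hat G$ maximizes
$$
\sum_{s\in\tilde{\mathcal S}_m}\log f_G\{\hat T_1(s)\}
$$
over all probability distributions $G$. A maximizer exists (Lindsay, 1983).

For a cutoff $t=(t_1,t_2)$, let $L(t,x,\rho)=P(V_1+x\ge t_1,\ V_2\ge t_2)$, where $(V_1,V_2)$ is standard bivariate normal with correlation $\rho$. Fix $\lambda\in\mathbb R$ and define
$$
\hat\Lambda(t)=\frac1m\sum_{s\in\mathcal S_m}\int L\{t,x,\hat\rho(s)\}\,d\hat G(x),\qquad
\hat\pi_0=\frac{\#\{s\in\mathcal S_m:\hat T_2(s)<\lambda\}}{m\Phi(\lambda)} .
$$

### 2.3 Selection of the cutoffs

Let $\hat R(t)$ be the number of locations with $\hat T(s)\ge t$, and let $\hat V(t)$ be the number of nulls among them. Given a level $q\in(0,1)$, call $t\in\mathbb R^2$ *feasible* if
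$$
m\hat\pi_0\hat\Lambda(t)\le q\{1\vee\hat R(t)\}. \tag{2.1}
$$
Feasible cutoffs exist because $\hat\Lambda(t)\le\bar\Phi(t_2)$. The procedure selects a feasible $\tilde t$ that maximizes $\hat R$, and rejects wherever $\hat T(s)\ge\tilde t$. Its false discovery proportion and FDR are
$$
\mathrm{FDP}_m=\frac{\hat V(\tilde t)}{1\vee\hat R(\tilde t)},\qquad \mathrm{FDR}_m=E(\mathrm{FDP}_m).
$$

## 3. Asymptotic Results

We let $m\to\infty$. Our conditions are labeled A1–A7, to distinguish them from Assumptions 1–10 of DHZ. Constants do not depend on $m$.

**Assumption A1 (Domain and Neighborhoods).** Distinct locations are at distance at least $\Delta>0$, and $1\le|\mathcal N(s)|\le N$. Neighborhoods consist of nearest neighbors: if $v\in\mathcal N(s)$ and a location $s'\ne s$ is strictly closer to $s$ than $v$ is, then $s'\in\mathcal N(s)$.

**Assumption A2 (Second-order Structure).** The scales $\sigma(s)$ and $\tau(s)$ are bounded away from zero, and
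$$
\max_{s,s'\in\mathcal S_m}\big|\widehat{\operatorname{cov}}\{\epsilon(s),\epsilon(s')\}-\operatorname{cov}\{\epsilon(s),\epsilon(s')\}\big|=o_P(1).
$$

**Assumption A3 (Near Epoch Dependence).** There are independent variables $\{Y(w):w\in\mathcal V_m\}$, with $\mathcal V_m\subset\mathbb R^d$, such that $X^r(s)=E\{X(s)\mid Y(w),\ \|w-s\|\le r\}$ satisfies
$$
\psi(r):=\sup_m\max_{s\in\mathcal S_m}E|X(s)-X^r(s)|\to0\quad\text{as }r\to\infty .
$$

These three conditions follow from Assumptions 1–4 of DHZ, who require polynomial rates in A2 and A3. Since neighborhoods have bounded size, A2 gives
$$
\max_{s\in\mathcal S_m}\left\{\Big|\frac{\hat\tau(s)}{\tau(s)}-1\Big|+\Big|\frac{\hat\sigma(s)}{\sigma(s)}-1\Big|+|\hat\rho(s)-\rho(s)|\right\}=o_P(1). \tag{3.1}
$$

Let $G_m$ and $\tilde G_m$ be the empirical distributions of $\xi(s)$ over $\mathcal S_m$ and over $\tilde{\mathcal S}_m$.

**Assumption A4 (Limiting Distribution).** We have $\tilde m\to\infty$. For some probability distribution $G_0$, with $f_0=f_{G_0}$, we have $\|f_{G_m}-f_0\|_1\to0$ and $\|f_{\tilde G_m}-f_0\|_1=o_P(1)$.

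Hellinger and $L_1$ convergence of densities are equivalent, so A4 follows from Assumptions 6 and 7 of DHZ.

**Assumption A5 (Limiting Proportions).** We have $m_0/m\to\pi_0\in(0,1)$. The limits
$$
K_i(t)=\lim_m\frac1{m_i}\sum_{s\in\mathcal S_{i,m}}P\{T(s)\ge t\}\quad(i=0,1),\qquad
\Lambda(t)=\lim_m\frac1m\sum_{s\in\mathcal S_m}\int L\{t,x,\rho(s)\}\,dG_0(x)
$$
exist for every $t\in\mathbb R^2$, and the limit defining $K_1$ also exists at $t=(-\infty,\lambda)$. The function $K_0$ is continuous, and $K_0\le\Lambda$.

Put
$$
K=\pi_0K_0+(1-\pi_0)K_1,\qquad F(\lambda)=\pi_0\Phi(\lambda)+(1-\pi_0)\{1-K_1(-\infty,\lambda)\}. \tag{3.2}
$$
The formula for $F(\lambda)$ in DHZ has a summation sign before its first term. This would make it diverge, and we read it as a misprint.

**Assumption A6 (Existence of a Cutoff).** Some $t^\circ\in\mathbb R^2$ satisfies $F(\lambda)\Lambda(t^\circ)<q\Phi(\lambda)K(t^\circ)$.

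Assumption A5 follows from Assumptions 8 and 9 of DHZ and the definitions accompanying them. Their Assumption 10 gives A6 with $t^\circ=(0,t_2^\star)$.

One more point needs care. Let
$$
F_m(\lambda)=\frac1m\sum_{s\in\mathcal S_m}P\{T_2(s)<\lambda\}.
$$
The proof in DHZ treats $F(\lambda)$ as the limit of this quantity; see the last assertion of their Lemma S.2. This is correct when the null means are zero, but not for general negative null means. We need only the following weaker property.

**Assumption A7 (Negative Null Means).**

(a) $\lim_{M\to\infty}\limsup_m m^{-1}\#\{s\in\mathcal S_m:\mu(s)/\sigma(s)<-M\}=0$.

(b) Either $\limsup_mF_m(\lambda)\le F(\lambda)$, or $K_1(-\infty,\lambda)>\bar\Phi(\lambda)$.

Both parts follow from the limit $F_m(\lambda)\to F(\lambda)$ used by DHZ. This is immediate for (b). For (a), the limit says that the nonnegative numbers $\Phi\{\lambda-\mu(s)/\sigma(s)\}-\Phi(\lambda)$, $s\in\mathcal S_{0,m}$, have average tending to zero. Assumption A7 also covers cases in which that limit fails. For example, it holds whenever the null means are bounded and a positive fraction of the locations have $\mu(s)/\sigma(s)$ above a positive constant.

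**Theorem 1.** *Under Assumptions A1–A7, $\mathrm{FDP}_m\le q+o_P(1)$. Consequently, $\limsup_{m\to\infty}\mathrm{FDR}_m\le q$.*

The proof shows that the left side of (2.1) bounds $\hat V(t)$ up to $o_P(m)$, simultaneously over the whole plane, and that $\hat R(\tilde t)$ is of order $m$. There is no need to locate $\tilde t$.

The next result, which is not used in proving Theorem 1, shows that A7 is not an artifact of the argument.

**Proposition 1.** *(i) For each part of A7, there is a model that satisfies the other part and all of Assumptions 1–10 of DHZ, and in which $\limsup_m\mathrm{FDR}_m>q$.*

*(ii) Part (a) of A7 can be omitted from Theorem 1 unless $q\Phi(\lambda)$ is a limit point of $F_m(\lambda)$.*

**Remark 1.** One may prefer to define $F(\lambda)$ as $\lim_mF_m(\lambda)$ instead of by (3.2). The proofs of Theorem 1 and Proposition 1(ii) do not use the formula for $F(\lambda)$, and A7(b) then holds trivially. With this reading, the assumptions of DHZ alone give FDR control at every level except $q=F(\lambda)/\Phi(\lambda)$. Example 1 in Section S.III shows that control can fail at that level.

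## 4. Discussion

The proof uses spatial dependence only through a law of large numbers for indicators. In particular, it does not require the locations used for the GMLE to be far apart. One may take $\tilde{\mathcal S}_m=\mathcal S_m$, in which case the two limits in A4 coincide.

Because the argument relies on compactness, it gives no rate of convergence. It also needs a number of rejections of order $m$. For sparse signals, the $o_P(m)$ error would have to be replaced by a relative one, and quantitative results such as those of Han and Zhang (2026) may be useful there.

## Supplementary Material

### S.I Proof of Theorem 1

We use two lemmas, proved in Section S.II. The first contains everything we need about dependence and scale estimation. The second is deterministic.

**Lemma 1.** *Assume A1–A3. Let $A_m\subseteq\mathcal S_m$ be fixed or independent of $(X,Y)$, with $|A_m|\to\infty$. For each $t\in[-\infty,\infty)^2$,*
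$$
\frac1{|A_m|}\sum_{s\in A_m}\Big[\mathbf 1\{\hat T(s)\ge t\}-P\{T(s)\ge t\}\Big]=o_P(1).
$$

**Lemma 2.** *Let $P_n$ be finitely supported probability distributions that converge weakly to the distribution with density $f_0=f_{G_0}$. If $H_n$ maximizes $\int\log f_G\,dP_n$ over probability distributions $G$, then $H_n\to G_0$ weakly.*

*Proof of Theorem 1.* Lemma 1 gives, for each $t\in\mathbb R^2$,
$$
\frac{\hat V(t)}{m_0}=K_0(t)+o_P(1),\qquad \frac{\hat R(t)}m=K(t)+o_P(1),\qquad \hat\pi_0=\frac{F_m(\lambda)}{\Phi(\lambda)}+o_P(1). \tag{S.1}
$$

**Step 1.** We show that $\hat G\to G_0$ weakly in probability, and that $\hat\Lambda(t)=\Lambda(t)+o_P(1)$ for each $t\in\mathbb R^2$.

Apply Lemma 1 to $\tilde{\mathcal S}_m$ at the cutoff $(z,-\infty)$. By A4,
$$
\frac1{\tilde m}\sum_{s\in\tilde{\mathcal S}_m}\mathbf 1\{\hat T_1(s)\ge z\}=\int_z^\infty f_{\tilde G_m}+o_P(1)=\int_z^\infty f_0+o_P(1).
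$$
Every subsequence has a further subsequence along which this convergence, for all rational $z$, and the convergence in (3.1) hold almost surely. Along it, Lemma 2 gives $\hat G\to G_0$ weakly, almost surely.

For independent $U\sim G$ and $Z_1,Z_2\sim N(0,1)$, we have
$$
\ell(G,\rho):=\int L(t,x,\rho)\,dG(x)=P\big(U+Z_1\ge t_1,\ \rho Z_1+\sqrt{1-\rho^2}\,Z_2\ge t_2\big).
$$
The law of the pair on the right depends weakly continuously on $(G,\rho)$ and has atomless marginals. Hence $\ell$ is jointly continuous. Since $[-1,1]$ is compact, $\max_s|\ell\{\hat G,\hat\rho(s)\}-\ell\{G_0,\rho(s)\}|\to0$ almost surely along the same subsequence. Averaging over $s$ gives $\hat\Lambda(t)\to\Lambda(t)$ along it. The initial subsequence was arbitrary, so both claims follow.

**Step 2.** We show that
$$
\sup_{t\in\mathbb R^2}\big\{\hat V(t)/m_0-\hat\Lambda(t)\big\}\le o_P(1). \tag{S.2}
$$

Fix $\eta>0$. The averages over $s\in\mathcal S_{0,m}$ of the laws of $T(s)$ form a tight sequence. Indeed, the first marginal has density at most $(m/m_0)f_{G_m}$, to which A4 applies, and the second is controlled by $\mu(s)\le0$ and A7(a). The indicator of $Q=[-M,M)^2$ is a signed sum of four quadrant indicators. By Lemma 1 we can therefore choose $M$ so that, with high probability, at most $\eta m_0$ nulls have $\hat T(s)\notin Q$.

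By continuity of $K_0$, partition $Q$ into finitely many squares $[a_1,b_1)\times[a_2,b_2)$ with $K_0(a)\le K_0(b)+\eta$. By (S.1), Step 1 and $K_0\le\Lambda$, with high probability every square satisfies
$$
\hat V(a)/m_0\le K_0(a)+\eta,\qquad K_0(b)\le\hat\Lambda(b)+\eta .
$$

On these events, take any $t\in\mathbb R^2$. If $t_1\vee t_2\ge M$, then $\hat V(t)/m_0\le\eta$. Otherwise, consider the square containing $(t_1\vee(-M),\,t_2\vee(-M))$. We have $t\le b$, and every $z\in Q$ with $z\ge t$ satisfies $z\ge a$. Since $\hat\Lambda$ is nonincreasing,
$$
\frac{\hat V(t)}{m_0}\le\frac{\hat V(a)}{m_0}+\eta\le K_0(b)+3\eta\le\hat\Lambda(b)+4\eta\le\hat\Lambda(t)+4\eta .
$$
This proves (S.2).

**Step 3.** We show that, for some constant $\kappa>0$,
$$
\hat R(\tilde t)\ge\kappa m\quad\text{with high probability.} \tag{S.3}
$$

It suffices to find a fixed $t$ with $\limsup_mF_m(\lambda)\Lambda(t)<q\Phi(\lambda)K(t)$. Such a $t$ has $K(t)>0$, and it is feasible with high probability by (S.1) and Step 1. Maximality of $\hat R(\tilde t)$ then gives (S.3) with $\kappa=K(t)/2$.

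In the first case of A7(b), take $t=t^\circ$ from A6. In the second case, choose $c>0$ with $\bar\Phi(\lambda-c)<K_1(-\infty,\lambda)$. The fraction of locations with $\mu(s)/\sigma(s)>c$ is then eventually at least some $c'>0$. Therefore
$$
K(t)\ge c'\bar\Phi(t_2-c)-\int_{-\infty}^{t_1}f_0,\qquad F_m(\lambda)\Lambda(t)\le\bar\Phi(t_2).
$$
Since $\bar\Phi(t_2)/\bar\Phi(t_2-c)\to0$ as $t_2\to\infty$, we may take $t_2$ large and then $t_1$ sufficiently negative.

**Conclusion.** Every null has $P\{T_2(s)<\lambda\}\ge\Phi(\lambda)$, so (S.1) gives $m_0\le m\hat\pi_0+o_P(m)$. Using (S.2), $\hat\Lambda\le1$ and feasibility of $\tilde t$, we obtain
$$
\hat V(\tilde t)\le m_0\hat\Lambda(\tilde t)+o_P(m)\le m\hat\pi_0\hat\Lambda(\tilde t)+o_P(m)\le q\{1\vee\hat R(\tilde t)\}+o_P(m).
$$
By (S.3), $\mathrm{FDP}_m\le q+o_P(1)$. The bound on the expectation follows because $\mathrm{FDP}_m\le1$. $\square$

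### S.II Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $n=|A_m|$ and fix $r,\delta>0$. Let $T^r(s)$ be $T(s)$ with $X$ replaced by $X^r$ and the scales unchanged. Let $I(s)$, $I^r(s)$ and $\hat I(s)$ be the indicators of $T(s)\ge t$, $T^r(s)\ge t$ and $\hat T(s)\ge t$.

Let $J(s)$ be the indicator that $|T_j(s)-t_j|\le\delta$ for some $j$. Each $T_j(s)$ is normal with variance one, so $EJ(s)\le2\delta$. Estimating the scales amounts to multiplying $t_1$ by $\hat\tau(s)/\tau(s)$ and $t_2$ by $\hat\sigma(s)/\sigma(s)$. By (3.1), on an event $\Omega_m$ of probability tending to one,
$$
|\hat I(s)-I(s)|\le J(s)\quad\text{for all }s .
$$
Also, $|I(s)-I^r(s)|\le J(s)+\delta^{-1}\sum_j|T_j(s)-T_j^r(s)|$. Hence A1–A3 give, for a constant $C$,
$$
E|I(s)-I^r(s)|\le2\delta+C\psi(r)/\delta .
$$

Next, a location $v$ belongs to boundedly many neighborhoods, by the argument of Stone (1977). Cover $\mathbb R^d$ by $\gamma_d$ cones with apex $v$, within each of which all angles are below $\pi/3$. Among the locations in one cone that have $v$ as a neighbor, let $s$ be farthest from $v$. Any other such location $s'$ satisfies $\|s'-s\|<\|v-s\|$ by the law of cosines, so $s'\in\mathcal N(s)$. As $\mathcal N(s)$ also contains $v$, the cone holds at most $N$ such locations. Thus $v$ lies in at most $\gamma_dN$ neighborhoods.

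The variables $I^r(s)$ and $I^r(s')$ are independent unless some $v\in\mathcal N(s)\cup\{s\}$ and $v'\in\mathcal N(s')\cup\{s'\}$ are within distance $2r$. Given $s$, there are at most $N+1$ choices of $v$. There are then at most $(1+4r/\Delta)^d$ choices of $v'$, by comparing volumes, and at most $\gamma_dN+1$ choices of $s'$. Let $D_r$ be the product of these three numbers. Given $A_m$, the average of $I^r(s)$ over $A_m$ has variance at most $D_r/n$.

Combining these bounds,
$$
E\bigg[\mathbf 1_{\Omega_m}\Big|\frac1n\sum_{s\in A_m}\{\hat I(s)-EI(s)\}\Big|\bigg]\le6\delta+\frac{2C\psi(r)}\delta+\sqrt{\frac{D_r}n}.
$$
Let $m\to\infty$, then $r\to\infty$, and then $\delta\to0$. $\square$

*Proof of Lemma 2.* We adapt the argument of Jewell (1982). The function $u\mapsto\int\log\{(1-u)f_{H_n}+uf_0\}\,dP_n$ attains its maximum over $[0,1]$ at zero. Its derivative there is nonpositive, that is,
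$$
\int\frac{f_0}{f_{H_n}}\,dP_n\le1. \tag{S.4}
$$

By Helly's selection theorem, it suffices to show that every vague subsequential limit $H$ of $H_n$ equals $G_0$. Along such a subsequence, $f_{H_n}\to f_H$ pointwise, because $\phi$ is continuous and vanishes at infinity. The convergence is locally uniform, because these functions have a common Lipschitz constant.

Fix $\eta>0$. Since $f_0$ vanishes at infinity, $f_0/(f_{H_n}+\eta)$ converges uniformly on $\mathbb R$ to the bounded continuous function $f_0/(f_H+\eta)$. Hence (S.4) and the weak convergence of $P_n$ give $\int f_0^2/(f_H+\eta)\le1$. Letting $\eta\downarrow0$ gives $\int f_0^2/f_H\le1$. In particular $H\ne0$, so $f_H>0$ everywhere. As $H(\mathbb R)\le1$,
$$
\int\frac{(f_0-f_H)^2}{f_H}=\int\frac{f_0^2}{f_H}-2+H(\mathbb R)\le0 .
$$
Thus $f_H=f_0$. The Fourier transform of $\phi$ has no zeros, so $H=G_0$. $\square$

### S.III Proof of Proposition 1

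#### S.III.1 Two examples for part (i)

Both examples lie on the line and consist of *pairs*, which are translates of $\{0,1\}$, and *triples*, which are translates of $\{0,1,3\}$. Consecutive clusters start ten units apart. Each neighborhood is the single nearest location, so both ends of a triple use its middle point. The noise has unit variance and known covariance. It is independent across locations, except that the two noise variables in a pair may be equal or opposite. Assumptions 1–5 of DHZ then hold, with $Y$ a Gaussian white noise.

We start from a *base* sequence made of repeated blocks of clusters. Among its first $n$ locations we insert $k=k_n$ *extra* triples, so that $m=n+3k$. Here $k_n$ is nondecreasing, $k\ge\sqrt n$ and $k=o(n)$. It suffices to bound the FDR at values of $m$ that complete a cluster. Incomplete clusters do not affect the limits in the assumptions.

We take $\tilde{\mathcal S}_m$ to be a fixed set of about $n^{1/3}$ base locations, successively $\tilde m$ blocks apart, that represents all positions in a block equally. Then Assumption 6 of DHZ holds. The joint law of $\hat G$ and the base statistics does not depend on $(k_n)$. By letting $k/n\to0$ slowly enough, we can therefore make any finite list of $o_P(n)$ errors involving only these quantities $o_P(k)$. The errors below come from Lemma 1 and Step 1, neither of which uses A7. Pólya's theorem makes them uniform in a one-dimensional cutoff.

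**Example 1 (failure without A7(a)).** The noise is independent. The $j$th block has three triples with means $(25,25,-j)$ and one pair with means $(10,10)$. The $j$th extra triple has means $(25,25,-j)$. Take $\lambda=2$ and put $\beta=1+2\Phi(-23)$. Then
$$
G_0=\frac{9\delta_{25}+2\delta_{10}}{11},\qquad\pi_0=\frac3{11},\qquad K_0\equiv0,\qquad F_m(2)\to F_*:=\frac{3\beta+2\Phi(-8)}{11}.
$$
Let $q=F_*/\Phi(2)<0.28$. Assumptions 7–9 of DHZ and the second case of A7(b) hold. Their Assumption 10 holds with $t_1^\star=t_2^\star=0$, because $F(2)\le F_*$ and $\Lambda(0,0)\le1/2<K(0,0)$. This is also true under the reading in Remark 1.

Put $W(z)=\int_z^\infty f_0$ and $c=\beta/F_*$. Uniformly in $z$,
$$
\begin{gathered}
m\hat\pi_0/q=n+ck+o_P(k),\qquad \hat\Lambda(z,-\infty)=W(z)+o_P(k/n),\\
\hat R(z,-\infty)=nW(z)+3k\bar\Phi(z-25)+o_P(k).
\end{gathered}
$$
Therefore
$$
m\hat\pi_0\hat\Lambda(z,-\infty)/q-\hat R(z,-\infty)=k\{cW(z)-3\bar\Phi(z-25)+o_P(1)\}. \tag{S.5}
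$$

We have $cW(20)<3\Phi(5)$, since this reduces to $\beta\Phi(-10)<3\Phi(5)\Phi(-8)$. So, with high probability, $(20,t_2)$ is feasible when $t_2$ lies below all primary statistics. As $W(20)-8/11>0.09$, the procedure rejects at least $0.08n$ nulls with high probability. At most $0.06n$ nulls have mean at least $-0.015n$, and the noise is uniformly $O_P(\sqrt{\log n})$. Hence $\tilde t_2\le-0.01n$ with high probability.

Because $\hat\Lambda(t)=\hat\Lambda(t_1,-\infty)\bar\Phi(t_2)$, feasibility now gives
$$
m\hat\pi_0\hat\Lambda(\tilde t_1,-\infty)/q-o_P(1)\le\hat R(\tilde t)\le\hat R(\tilde t_1,-\infty).
$$
By (S.5), it follows that $cW(\tilde t_1)\le3\bar\Phi(\tilde t_1-25)+o_P(1)$, and that $\hat R(\tilde t_1,-\infty)-\hat R(\tilde t)=O_P(k)$. Consequently,
$$
\mathrm{FDP}_m=\frac{\hat V(\tilde t_1,-\infty)}{\hat R(\tilde t_1,-\infty)}+o_P(1)=\frac{3\bar\Phi(\tilde t_1-25)}{11W(\tilde t_1)}+o_P(1)\ge\frac c{11}-o_P(1).
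$$
Since $c/11>0.33>q$, FDR control fails.

**Example 2 (failure without A7(b)).** The $j$th block has one pair with equal noise and means $(1/j,1/j)$, and nineteen pairs with opposite noise and means $(-10,-10)$. The $j$th extra triple has means $(0,j,0)$. Take $\lambda=-5$ and $q=0.1$. The null means are bounded, so A7(a) holds. Moreover,
$$
G_0=\frac{\delta_0+19\delta_{-10}}{20},\qquad\pi_0=\frac{19}{20},\qquad K_1(t)=L(t,0,1)=\bar\Phi(t_1\vee t_2),\qquad F(\lambda)=\Phi(\lambda).
$$
We have $K_0\le\Lambda$, because $K_0(t)\le L(t,-10,-1)\le L(t,x,\pm1)$ for $x\ge-10$. Also, $K(0,0)=1/40$ and $\Lambda(0,0)/K(0,0)=0.05+1.9\,\Phi(-10)<q$. Thus Assumptions 7–10 of DHZ hold, with $t_1^\star=t_2^\star=0$.

Let $B(t)$ count the rejected non-null base locations. Uniformly in $t$,
$$
B(t)=\frac n{20}K_1(t)+o_P(k),\qquad m\hat\Lambda(t)\ge\frac n{20}\int L(t,x,1)\,d\hat G(x)\ge\frac n{400}K_1(t)-o_P(k).
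$$
The last bound is uniform because $L$ is bounded by one and is 1-Lipschitz in $x$. With high probability $\hat\pi_0>20$, so feasibility gives $B(\tilde t)\le q\hat R(\tilde t)+o_P(k)$.

The GMLE puts no mass above the largest observation used to fit it, since moving such mass down to that observation increases the likelihood. With high probability, $\hat G$ is therefore supported on $(-\infty,\log n]$. The cutoff $(2\log n,-\log n)$ is then feasible for large $n$, because $m\bar\Phi(\log n)\to0$. With high probability it rejects both ends of every extra triple with $j\ge3\log n$. Hence $\hat R(\tilde t)\ge\{2-o_P(1)\}k$.

Only $k$ extra locations are non-null, so
$$
1-\mathrm{FDP}_m\le\frac{B(\tilde t)+k}{\hat R(\tilde t)}\le q+\frac12+o_P(1).
$$
Thus $\mathrm{FDP}_m\ge0.4-o_P(1)$, and FDR control at level $0.1$ fails. $\square$

#### S.III.2 Proof of part (ii)

Passing to subsequences, we may assume that $F_m(\lambda)/\Phi(\lambda)\to p\ne q$. Then $\hat\pi_0\to p$ in probability, and $\pi_0\le p$.

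If $p<q$, a cutoff below all the statistics is feasible with high probability. Every hypothesis is then rejected, and $\mathrm{FDP}_m=m_0/m\to\pi_0<q$.

Suppose that $p>q$. By Lemma 1, Step 1 and Pólya's theorem, both $\hat R(z,-\infty)/m$ and $\hat\Lambda(z,-\infty)$ converge in probability to $\int_z^\infty f_0$, uniformly in $z$. Hence, uniformly over cutoffs with $t_2\le-M$,
$$
\hat\Lambda(t)\ge\hat\Lambda(t_1,-\infty)-\Phi(-M)\ge\hat R(t)/m-\Phi(-M)-o_P(1).
$$
Any feasible cutoff in this range satisfies $(p-q)\hat R(t)/m\le p\Phi(-M)+o_P(1)$. For large $M$, this is incompatible with (S.3), whose proof does not use A7(a). So $\tilde t_2>-M$ with high probability.

Step 2 is therefore needed only for $t_2>-M$. In that range, nulls with $\hat T_2(s)<-M$ are never rejected and need not be counted among the points outside $Q$. Bounding their number was the only use of A7(a), so the rest of the proof applies unchanged. $\square$

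## References

Benjamini, Y. and Hochberg, Y. (1995), "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

Chen, J. (2017), "Consistency of the MLE under mixture models," *Statistical Science*, 32, 47–63.

Chen, J., Deb, N., and Ignatiadis, N. (2026), "Normal approximations in nonparametric empirical Bayes," arXiv:2605.31599.

Deng, L., He, K., and Zhang, X. (2026), "Powerful spatial multiple testing via borrowing neighboring information," *Statistica Sinica*, 36, 1407–1433; arXiv:2210.17121.

Groeneboom, P. and Wellner, J. A. (1992), *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Basel: Birkhäuser.

Han, Q. and Zhang, C.-H. (2026), "Empirical Bayes for correlated Gaussian sequence model," arXiv:2607.03596.

Jenish, N. and Prucha, I. R. (2012), "On spatial processes and asymptotic inference under near-epoch dependence," *Journal of Econometrics*, 170, 178–190.

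Jewell, N. P. (1982), "Mixtures of exponential distributions," *The Annals of Statistics*, 10, 479–484.

Kiefer, J. and Wolfowitz, J. (1956), "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters," *The Annals of Mathematical Statistics*, 27, 887–906.

Lindsay, B. G. (1983), "The geometry of mixture likelihoods: a general theory," *The Annals of Statistics*, 11, 86–94.

Pfanzagl, J. (1988), "Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures," *Journal of Statistical Planning and Inference*, 19, 137–158.

Stone, C. J. (1977), "Consistent nonparametric regression," *The Annals of Statistics*, 5, 595–620.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004), "Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach," *Journal of the Royal Statistical Society, Series B*, 66, 187–205.

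Zhang, C.-H. (2009), "Generalized maximum likelihood estimation of normal mixture densities," *Statistica Sinica*, 19, 1297–1318.

Zhong, X., Su, C., and Fan, Z. (2022), "Empirical Bayes PCA in high dimensions," *Journal of the Royal Statistical Society, Series B*, 84, 853–878.
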